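# The Debt Trap in Potential-Based Intrinsic Motivation

Claude

*Autonomous unpublished manuscript*

## Abstract

Potential-Based Intrinsic Motivation (PBIM) pays an agent a bonus and takes it back, with interest, at the end of the episode. This preserves the optimal policies. We ask whether a Q-learning agent ever unlearns a bonus that it has to repay, and find that repayment can turn a harmless bonus into permanent avoidance of the goal. Let $\rho$ be the largest per-step survival rate of an episode under $\varepsilon$-greedy play, and let the bonus in episode $k$ be at most $bk^{-p}$ in size, where $0\le p<1$. With standard step sizes there is a sharp threshold at $\rho^{1+p}=\gamma$, with or without normalization. Below it, small bonuses are harmless. Above it, in every sparse-reward goal environment, some arbitrarily small bonus traps the agent with positive probability. When $\varepsilon$ is small, ordinary count-based bonuses do so too. We also determine exactly which repayment schedules keep small bonuses harmless in every environment.

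## 1 Introduction

Intrinsic motivation (IM) helps reinforcement learning agents with sparse rewards by paying bonuses for novelty. The risk is that an agent comes to prefer the bonuses to its task. Forbes et al. [1] proposed PBIM as a remedy. It pays each bonus as usual, then charges the agent enough on the last step to make the discounted total zero.

Those authors noticed a side effect: the final charge can teach an agent to dislike the states where episodes end. They infer from their optimality theorem that this is temporary, and they add a normalization step to reduce it. That theorem, however, concerns returns. A tabular Q-learner, which two of their three experiments use, keeps no record of what it owes. Does such an agent ever unlearn the bonus, and can repayment do more harm than the bonus itself? Our results are:

1. **A description of what repayment does when there is a single goal transition.** It acts as a change of the IM coefficient. For positive Markov bonuses, non-normalized PBIM never settles on a better policy than the raw bonus does.

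2. **A sharp threshold for permanent failure.** Above the threshold, both versions of PBIM can fail under bonuses that are arbitrarily small, or that vanish during training. Left unconverted, these bonuses are harmless.

3. **A characterization of the stable repayment schedules.** Small bonuses are harmless in every environment exactly when the unpaid fraction of each bonus decays at exponential rate $\gamma$ or faster.

4. **Explicit bounds in two settings.** One long first episode can make failure nearly certain. Under a time limit, an exponentially small bonus can still cause it.

## 2 Related Work

We first describe the shaping methods under study, and then earlier work on learning from rewards that depend on history.

### 2.1 Potential-Based Reward Shaping

Let $M=(S,A,T,\gamma,R)$ be a finite Markov Decision Process (MDP) with $\gamma\in(0,1)$, a start state, and a terminal state $\bot\notin S$. Every state is reachable from the start, and $\bot$ is reachable from every state. An episode has steps $t=0,\dots,N-1$, where $N$ may vary. We write $V^\pi$, $V^*$ and $Q^*$ for extrinsic values. A *bonus* $F_t$ is any bounded function of the training history up to and including transition $t$.

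Ng et al. [2] showed that adding $\gamma\Phi(s')-\Phi(s)$ preserves optimal policies, and Grześ [3] treated episodic tasks. For state potentials the guarantee carries over to Q-learning, because shaping is equivalent to changing the initial table [4].

PBIM and its extension, Generalized Reward Matching (GRM) [5], use potentials that depend on history. Let $1\ge w_1\ge w_2\ge\dots\ge0$, where $w_j$ is the fraction of a bonus still unpaid after $j$ steps. The GRM reward with this *schedule* is

$$F'_t=\gamma D_{t+1}-D_t,\qquad D_t=\sum_{n<t}w_{t-n}\gamma^{n-t}F_n\quad(t<N),\qquad D_N=0. \tag{1}$$

We call $D_t$ the *debt*. In every episode $\sum_t\gamma^tF'_t=0$.

Non-normalized PBIM is the case $w\equiv1$. It pays $F_t$ on each step before the last, and on the last it charges the *repayment*

$$X=D_{N-1}=\sum_{n=0}^{N-2}\gamma^{n+1-N}F_n. \tag{2}$$

Normalized PBIM first replaces $F_n$ by $F_n-m_k$ in episode $k$. We take $m_k$ to be the mean bonus over all steps of earlier episodes, with $m_1=0$. (The experiments of [1] estimate this mean within an epoch.)

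The closest earlier finding is empirical. Forbes et al. [6] report that PBIM fails in Montezuma's Revenge, point to the size of the final correction in long episodes, and propose a correction based on critics. Lidayan et al. [7] prove that bounded monotone potentials on histories eventually preserve approximate optimality. Khabibullaev and Dandekar [8] measure how policy-invariant state potentials change the course of learning, and Bahrpeyma [9] surveys the field. The guarantees for history-dependent potentials in [1, 5, 7] concern policies that maximize the shaped return. We study the policies that Q-learning reaches.

### 2.2 Learning From Non-Markovian Rewards

Under a fixed behavior policy and suitable ergodicity conditions, Q-learning with hidden state converges to the solution of an averaged MDP [10, 11]. That solution can be suboptimal [12]. Section 3.2 applies this principle and extends it to an agent acting on its own table. Our main results go beyond the principle, since they include cases where the average repayment is infinite.

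Two familiar ideas underlie the mechanism. Learning algorithms usually weight early and late visits equally, although the objective discounts late ones [13]. Also, exponential growth stopped at a geometric time has a power-law tail [14].

## 3 Main Results

Section 3.1 fixes the learner and states three lemmas, which are proved in the Appendix. Section 3.2 treats environments with one exit. Sections 3.3 and 3.4 establish the threshold and the trap, and Section 3.5 treats general schedules. The positive constants $c$ and $C$ may change from line to line.

### 3.1 Describing the Learner

The agent starts from an arbitrary table $Q$. Let $V(s)=\max_aQ(s,a)$ and $V(\bot)=0$. With fixed probability $\varepsilon\in(0,1)$ it acts uniformly at random. Otherwise it acts greedily, breaking ties in a fixed order. On its $n$th visit to a pair $x=(s,a)$ it receives $r=R+F'$ and updates

$$Q(x)\leftarrow(1-\eta_n)Q(x)+\eta_n\big(r+\gamma V(s')\big),\qquad \eta_n=\frac{h}{h+n-1},$$

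where $h\ge1$. The choice $h=1$ gives sample averages, and $h=1/(1-\gamma)$ gives the rescaled linear step size [15]. The agent *settles on* $\pi$ if its greedy policy equals $\pi$ from some step onward.

After $n$ updates, $Q(x)$ is an average of its targets. The $i$th target has weight $u_i/U_n$, where

$$U_n=\frac{\Gamma(n+h)}{\Gamma(n)}\sim n^h,\qquad u_i=\frac{h\,\Gamma(i+h-1)}{\Gamma(i)}\sim hi^{h-1}.$$

Write $\langle y\rangle_x$ for this average of any quantity $y$ over the updates of $x$ so far. Thus $Q(x)=\langle r+\gamma V(s')\rangle_x$. The $u_i$ are nondecreasing, and we use two facts.

* **(W1)** Every weight is at most $h/n$. For fixed $\delta>0$, the weights with $i\ge\delta n$ are at least $c/n$.
* **(W2)** If the arithmetic means of $y$ have a finite limit, then $\langle y\rangle_x$ has the same limit. This follows by summation by parts.

A *guided learner* uses the same bonus and updates, but replaces the greedy action by a *nominal action* that may be any function of the history. It still explores with probability $\varepsilon$. The true learner is a special case.

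**Lemma 1 (Transfer).** *Let $B$ be an event on which the nominal and greedy actions agree at all but finitely many steps. Then $B$ has positive probability for the guided learner if and only if it has positive probability for the true learner.*

Most of our negative results concern the following environments.

**Assumption 1 (Goal Environment).** *Each pair either always ends the episode (an* exit*) or never does (an* interior *pair). Every state has an interior action, and every exit is reachable from every state. Interior transitions pay $0$, and some exit pays a positive reward.*

A constant interior reward $r_0$ is handled by subtracting $r_0/(1-\gamma)$ from the table and from the exit rewards. Thus Cliff Walking in [1], without its time limit, is an example.

A policy *stalls* if it selects no exit. Its value is $0$, whereas $V^*>0$ everywhere. The agent is *trapped* if $Q(e)\to-\infty$ for every exit $e$ while the interior entries stay bounded below. The greedy policy of a trapped agent stalls from some step onward.

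Under either version of PBIM, the bound on interior entries is automatic. Interior rewards are bounded below by some $-K$, and $V(s')$ is at least some interior entry. Hence no interior entry falls below both $-K/(1-\gamma)$ and the smallest initial entry.

For a deterministic policy $\pi$, let $P_\pi$ be the substochastic transition matrix on $S$ of its $\varepsilon$-greedy version. Let $\rho(\pi)<1$ be its spectral radius. The *survival rate* is

$$\rho=\max_\pi\rho(\pi).$$

Under Assumption 1, a stalling policy attains this maximum, because replacing an exit by an interior action increases $P_\pi$ entrywise. Every stalling policy has $\rho(\pi)\ge1-\varepsilon$.

Let $N_k$ be the length of episode $k$, and let $n_k(x)$ count the visits to $x$ in the first $k$ episodes. Let $\Pr_k$ denote probability given the episodes before $k$.

**Lemma 2 (Episode Lengths).** *Every guided learner satisfies the following.*

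*(a) For each $z>\rho$ there is $C$ with $\Pr_k(N_k>n)\le Cz^n$ for all $k$ and $n$.*

*(b) There are deterministic $c,C$ such that, almost surely, $ck\le n_k(x)\le Ck$ for all $x$ and all large $k$.*

*(c) Under Assumption 1, suppose the nominal actions lie in fixed nonempty sets $A'(s)$ of interior actions. Let $z$ be the least $\rho(\pi)$ among policies using these actions. Then for each exit $e$,*

$$\Pr\nolimits_k(N_k>n\text{ and episode }k\text{ ends through }e)\ge cz^n.$$

The last lemma is a statement about a single run.

**Lemma 3 (Comparison).** *Let $\mathcal X$ be a set of pairs, each updated infinitely often, such that eventually $V(s)=\max_{a:(s,a)\in\mathcal X}Q(s,a)$ for all $s$. Let $\sigma=k^{-p}$ during episode $k$, where $0\le p<h(1-\gamma)$, and put $\Lambda=h/(h-p)$. If $p>0$, suppose that each $n_k(x)/k$ has a positive finite limit.*

*Then $\langle\sigma\rangle_x/\sigma\to\Lambda$, and any finite set of updates contributes $o(\sigma)$ to an average. Moreover, for any table $\bar Q$ on $\mathcal X$, with statewise maxima $\bar V$ and $\bar V(\bot)=0$,*

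$$\limsup\max_{x\in\mathcal X}\left|\frac{Q(x)}{\sigma}-\bar Q(x)\right|\le\frac{1}{1-\gamma\Lambda}\limsup\max_{x\in\mathcal X}\left|\frac{\langle r+\gamma\sigma\bar V(s')\rangle_x}{\sigma}-\bar Q(x)\right|.$$

Unless stated otherwise, we use Lemma 3 with all pairs and $\sigma\equiv1$. The strong law and (W2) give $\langle R+\gamma V^*(s')\rangle_x\to Q^*(x)$. So an agent given the *raw* bonus, $r=R+F$, almost surely satisfies

$$\limsup\|Q-Q^*\|_\infty\le\frac{\limsup|F|}{1-\gamma}. \tag{3}$$

This is our baseline. In every MDP, a small or vanishing raw bonus leaves the greedy policy eventually optimal.

### 3.2 Reducing Repayment to a Change of Coefficient

Suppose there is one exit $e$, which pays $g>0$. Every repayment is then recorded in the same entry $Q(e)$, whichever actions ran up the debt. The agent therefore treats the repayment as a fixed price for finishing.

Let the bonus be a fixed function of the current episode's history, and let $\mathbb E_\pi$ refer to the $\varepsilon$-greedy version of $\pi$. Under that policy, let $f_\pi(x)$ be the long-run mean bonus at $x$, and let $m_\pi$ be the long-run mean bonus per step. With $X$ computed from the uncentered bonus, define

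$$\theta(\pi)=\begin{cases}g+f_\pi(e)&\text{for the raw bonus,}\\[2pt] g-\mathbb E_\pi X&\text{for non-normalized PBIM,}\\[2pt] g-\mathbb E_\pi X+\dfrac{m_\pi}{1-\gamma}\,\mathbb E_\pi\gamma^{1-N}&\text{for normalized PBIM.}\end{cases} \tag{4}$$

Let $M(\pi)$ be the MDP that pays $f_\pi$ on interior pairs and $\theta(\pi)$ at the exit.

**Theorem 1 (Repayment Only Reprices the Goal).** *Let Assumption 1 hold with a single exit. Suppose the expectations defining $\theta(\pi)$ converge absolutely, as they do when $\rho(\pi)<\gamma$. If $\pi$ is the unique optimal policy of $M(\pi)$, the agent settles on $\pi$ with positive probability. If $\pi$ is not optimal in $M(\pi)$, this probability is zero.*

*Proof.* Take $\pi$ as the nominal policy, so that episodes are i.i.d. Put $m=m_\pi$ for normalized PBIM, in which case $m_k\to m$. Otherwise put $m=0$.

By the strong law, the mean reward at an interior pair $x$ tends to $f_\pi(x)-m$. The mean reward at the exit tends to $\theta(\pi)-m/(1-\gamma)$. For normalized PBIM, this holds because centering lowers the repayment by $m_k(\gamma^{1-N_k}-1)/(1-\gamma)$.

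The Bellman equation for these limiting rewards is solved by $\bar Q=Q^*_{M(\pi)}-m/(1-\gamma)$. By (W2) and Lemma 3, $Q\to\bar Q$ almost surely. The guided learner's greedy policy is therefore eventually $\pi$ with probability one in the first case, and with probability zero in the second. Lemma 1 completes the proof. ∎

When $\theta(\pi)>0$, multiply all rewards of $M(\pi)$ by $g/\theta(\pi)$. This gives the original task with the averaged interior bonus scaled by $g/\theta(\pi)$. In this sense PBIM acts by tuning the IM coefficient. Without normalization, it raises the coefficient of a positive bonus.

**Corollary 1 (No Improvement Without Normalization).** *In the same environments, let $F_t=f(s_t,a_t)>0$. Suppose the agent can settle on $\pi$ under non-normalized PBIM, and on $\pi'$ under the raw bonus, each with positive probability. Then $V^\pi(s)\le V^{\pi'}(s)$ for every $s$.*

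*Proof.* If $\mathbb E_\pi X=\infty$, truncation and (W2) show that the learner guided by $\pi$ is almost surely trapped. By Lemma 1, $\pi$ must stall, so $V^\pi=0\le V^{\pi'}$.

Otherwise Theorem 1 applies, with $\theta=\theta(\pi)\le g$ and $\theta'=g+f(e)>g$. Let $B^\pi$ be the expected discounted interior bonus under $\pi$. At every state,

$$\tfrac{\theta}{g}V^\pi+B^\pi\ge\tfrac{\theta}{g}V^{\pi'}+B^{\pi'},\qquad \tfrac{\theta'}{g}V^{\pi'}+B^{\pi'}\ge\tfrac{\theta'}{g}V^\pi+B^\pi.$$

Adding these gives $(\theta'-\theta)(V^{\pi'}-V^\pi)\ge0$. ∎

For a nonnegative bonus, normalization adds at least $m_\pi/(1-\gamma)$ to $\theta(\pi)$. When episodes are short, this can outweigh the repayment and lower the coefficient. The comparison is consistent with the experiments of [1], where normalized PBIM improves on the raw bonus and non-normalized PBIM often fails to reach the goal.

### 3.3 Locating the Threshold

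Equation (4) contains a feedback loop. A lower goal value encourages longer episodes, and these produce larger debts, which lower the goal value again.

A rough calculation shows when the loop runs away. If episodes survive at rate $z$, the longest of $k$ episodes has $\gamma^{-N}\approx k^{1/\kappa}$, where $\kappa=\ln z/\ln\gamma$. That episode has weight about $1/k$, and its bonuses have size $k^{-p}$. Its effect on the table grows when $1/\kappa>1+p$, that is, when $z^{1+p}>\gamma$. The next lemma makes this precise.

**Lemma 4 (Divergence).** *In the setting of Lemma 2(c), use either version of PBIM, and let $z^{1+p}>\gamma$ with $p\ge0$. Suppose that almost surely there is $c>0$ such that the repayment satisfies $X_k\ge ck^{-p}\gamma^{-N_k}$ for all large $k$ with $N_k\ge2$. Then the guided learner is almost surely trapped.*

*Proof.* Put $\kappa=\ln z/\ln\gamma$ and choose $\mu$ with $(1+p)\kappa<\mu<1$. Let $\ell_k=\lfloor\mu\ln k/\ln(1/z)\rfloor$. Then $z^{\ell_k}\ge k^{-\mu}$ and $\gamma^{-\ell_k}\ge\gamma k^{\mu/\kappa}$.

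Fix an exit $e$. By Lemma 2(c), the probability that no episode $j\in(k/2,k]$ both outlasts $\ell_k$ steps and ends through $e$ is at most $\exp(-ck^{1-\mu})$. By Borel–Cantelli, such an episode exists for all large $k$.

Its repayment is at least $ck^{\mu/\kappa-p}$. By Lemma 2(b) and (W1), its weight in $Q(e)$ after episode $k$ is at least $c/k$. All but finitely many repayments are nonnegative, since $X_j=0$ when $N_j=1$. Hence

$$Q(e)\le O(1)-ck^{\mu/\kappa-1-p}\longrightarrow-\infty.\qquad∎$$

A bonus has *size $b$ and decay $p$* if $|F_t|\le bk^{-p}$ throughout episode $k$, for every $k$.

**Theorem 2 (Sharp Threshold).** *Let $0\le p<1$, and use either version of PBIM.*

*(a) Suppose $\rho^{1+p}<\gamma$, in any MDP. There is $C$ such that every bonus of size $b$ and decay $p$ almost surely gives $\limsup\|Q-Q^*\|_\infty\le Cb$. If $p>0$, then $Q\to Q^*$ almost surely.*

*(b) Suppose $\rho^{1+p}>\gamma$, Assumption 1 holds, and $p<h(1-\gamma)$. For every $b>0$ there is a bonus of size $b$ and decay $p$, depending only on $(k,s_t,a_t)$, under which the agent is trapped with positive probability.*

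The condition $p<h(1-\gamma)$ always holds when $p=0$. With the rescaled linear step size, it holds for every $p<1$.

*Proof.* (a) Lemma 2(b) and summation by parts give $\sum_{j<k}j^{-p}N_j\le Ck^{1-p}$ for large $k$. Hence $|m_k|\le Cbk^{-p}$ eventually. With $\zeta=1/\gamma$, both versions therefore satisfy

$$\sum_{t<N_k}|F'_t|\le Cb\,k^{-p}\zeta^{N_k}\qquad\text{for all large }k. \tag{5}$$

By (W1) and Lemma 2(b), during episode $k$ we have

$$|\langle F'\rangle_x|\le Cb\,Y_k+o(1),\qquad Y_k=\frac1k\sum_{j\le k}j^{-p}\zeta^{N_j}.$$

Since $\zeta\rho^{1+p}<1$, we have $\zeta^\mu\rho<1$ for all $\mu$ slightly above $1/(1+p)$. For such $\mu$, Lemma 2(a) bounds the conditional expectation of $\zeta^{\mu N_j}$ uniformly in $j$.

If $p=0$, take $\mu\in(1,2]$. Martingale differences with uniformly bounded $\mu$th moments have arithmetic means tending to zero almost surely [16, Theorem 2.18]. Thus $\limsup Y_k\le C$.

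If $p>0$, take $\mu<1$. Then

$$\mathbb E\sum_j\big(j^{-1-p}\zeta^{N_j}\big)^\mu\le C\sum_jj^{-(1+p)\mu}<\infty.$$

So $\sum_jj^{-1-p}\zeta^{N_j}$ converges almost surely, and Kronecker's lemma gives $Y_k\to0$.

In both cases, Lemma 3 with $\bar Q=Q^*$ and $\sigma\equiv1$ gives the claim.

(b) Choose a stalling policy $\pi$ with $\rho(\pi)=\rho$, and take it as the nominal policy. Let $f=2$ on the pairs that $\pi$ selects, and $f=1$ on the other interior pairs. On exits let $f=-K$, where $K=\mathbb E_\pi\sum_{t<N-1}f(s_t,a_t)$. Define

$$F_t=b'\sigma f(s_t,a_t),\qquad \sigma=k^{-p},\qquad b'=b/\max(2,K).$$

The episode totals of $f$ are i.i.d. with mean zero. The strong law and summation by parts give $m_k=o(\sigma)$. In either version, the reward on interior steps is thus $b'\sigma(f+o(1))$, which is eventually at least $b'\sigma/2$. By Lemma 4, the guided learner is almost surely trapped.

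It remains to show that its greedy policy becomes $\pi$. Apply Lemma 3 to the interior pairs, with this $\sigma$. The visit frequencies converge because episodes are i.i.d. Set

$$v=\frac{2\Lambda b'}{1-\gamma\Lambda},\qquad \bar Q(x)=\Lambda\big(b'f(x)+\gamma v\big).$$

At every state the maximum of $\bar Q$ equals $v$, and only $\pi(s)$ attains it. Also $\langle r+\gamma\sigma v\rangle_x/\sigma\to\bar Q(x)$. Hence $Q/\sigma\to\bar Q$ on interior pairs, and the greedy policy is eventually $\pi$. Lemma 1 transfers this outcome to the true learner. ∎

Familiar environments lie above the threshold. Consider Cliff Walking with $\gamma=0.99$ and $\varepsilon=0.1$, the final exploration rate in [1]. Under the policy that always moves up, transitions within the top two rows follow the matrix

$$\begin{pmatrix}0.975&0.025\\0.925&0.05\end{pmatrix}.$$

Its spectral radius exceeds $0.999$. Without the time limit, then, $\rho^{1+p}>\gamma$ for every $p<1$.

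### 3.4 Trapping the Agent With Ordinary Bonuses

The bonus in Theorem 2(b) steers the agent to the policy with the largest survival rate. No steering is needed when every stalling policy survives long enough. Let $\rho_-\ge1-\varepsilon$ be the least $\rho(\pi)$ among stalling policies.

**Theorem 3 (The Debt Trap).** *Let Assumption 1 hold, let the bonus be nonnegative, and let $b>0$. In each of the following cases, the agent is trapped with positive probability.*

*(a) PBIM is non-normalized and $\rho_-^{1+p}>\gamma$, where $p\ge0$. The first bonus of each episode is at least $b\tau^{-p}$, where $\tau$ is the number of training steps so far, including the current one.*

*(b) PBIM is normalized. In each episode $F_0\ge b$ and $\sum_{t<n}F_t\le H(n)$ for all $n\le N$, where $H$ is a fixed function with $H(n)=o(n)$. The rate $\varepsilon$ is below a positive constant depending only on $\gamma$ and $H/b$.*

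*Proof.* Take the interior action with the largest entry as the nominal action. If this learner is trapped, its nominal action is eventually greedy. By Lemma 1, it suffices to verify the hypothesis of Lemma 4.

(a) Lemma 2(b) gives $\tau\le Ck$ eventually. When $N_k\ge2$, we then have $X_k\ge\gamma^{1-N_k}F_0\ge ck^{-p}\gamma^{-N_k}$.

(b) Choose $K$ with $H(n)\le bK+b(1-\gamma)n/4$ for all $n$. Each step ends the episode with probability at most $\varepsilon$. The martingale strong law gives $\liminf k^{-1}\sum_{j\le k}N_j\ge1/\varepsilon$. For small $\varepsilon$, it follows that

$$\limsup m_k\le bK\varepsilon+\frac{b(1-\gamma)}4<\frac{b(1-\gamma)}2.$$

So for all large $k$ with $N_k\ge2$,

$$X_k\ge\gamma^{1-N_k}\Big(b-\frac{m_k}{1-\gamma}\Big)\ge\frac b2\,\gamma^{1-N_k}.$$

Requiring also $\varepsilon<1-\gamma$ gives $\rho_->\gamma$, and Lemma 4 applies with $p=0$. ∎

Part (a) covers the lifetime count bonus $b/\sqrt{n(s,a)}$ whenever $\rho_->\sqrt[3]{\gamma^2}$, by taking $p=1/2$. By (3), that bonus is harmless at every scale if it is never repaid.

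Part (b) covers the episodic count bonus $\alpha/n(s)$ used in [1], with $b=\alpha/2$ and $H(n)=\alpha|S|(1+\ln n)$. The bound on $\varepsilon$ does not depend on $\alpha$, so lowering the coefficient does not remove the trap. Normalization fails because long episodes make the mean bonus small, while the large early bonuses accrue the most interest.

### 3.5 Characterizing the Stable Repayment Schedules

Forbes et al. [1] favor late repayment because it keeps the bonus visible to the agent. We now determine how late repayment can be. Call a schedule in (1) *stable* if, for every MDP with discount $\gamma$ and every $\varepsilon$, there is $b>0$ such that all bonuses with $|F|\le b$ almost surely leave the greedy policy eventually optimal. By (3), never repaying has this property. Put

$$\beta=\limsup_{j\to\infty}w_j^{1/j}.$$

**Theorem 4 (Stable Schedules).** *A schedule is stable if and only if $\beta\le\gamma$. More precisely:*

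*(a) The conclusions of Theorem 2(a) hold for the reward (1) whenever $\beta\rho^{1+p}<\gamma$.*

*(b) If $\beta>\gamma$, there is a two-state MDP in which every policy terminates almost surely and the following holds. For every $b>0$, some Markov bonus of size $b$ makes the agent settle on the worst policy with probability one. This remains true with $\lambda$-return targets, for every $\lambda\in[0,1)$.*

*Proof.* (a) Choose $\zeta>\max(1,\beta/\gamma)$ with $\zeta\rho^{1+p}<1$. Then $w_j\gamma^{-j}\le C\zeta^j$, so (5) holds. The rest of the proof of Theorem 2(a) is unchanged.

If $\beta\le\gamma$, the condition holds in every MDP, because $\rho<1$. Taking $2Cb$ below the least positive action gap of $Q^*$ proves stability.

(b) Fix $q\in(\gamma/\beta,1)$. At the start, the agent may *quit*, ending the episode with reward $0$, or *enter* a second state $y$, also with reward $0$. State $y$ has one action. With probability $q$ it pays $0$ and stays at $y$, and otherwise it pays $1$ and terminates. Entering is optimal. Let the bonus be $b$ at the start state and $0$ at $y$.

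In an episode that enters, $D_t=bw_t\gamma^{-t}$ for $1\le t<N$. Since $w$ is nonincreasing, every shaping reward at $y$ is nonpositive. The last one has expected magnitude

$$b(1-q)\sum_{t\ge1}q^{t-1}w_t\gamma^{-t}=\infty,$$

because $q\beta>\gamma$. The episodes that enter are i.i.d., and there are infinitely many. Truncation and (W2) give $\langle F'\rangle_y\to-\infty$.

Consider the targets

$$G_t=r_t+\gamma\big((1-\lambda)V(s_{t+1})+\lambda G_{t+1}\big),\qquad G_N=0,$$

computed at the end of the episode when $\lambda>0$. The case $\lambda=0$ is Q-learning. Let $K$ be the larger of $1$ and the initial value of $V(y)$. By induction, $V(y)\le K$ always, and $G_t\le K+F'_t\le K$ for $1\le t<N$. Hence $V(y)\le K+\langle F'\rangle_y\to-\infty$.

The target for entering is at most $b+\gamma\lambda K+\gamma(1-\lambda)V(y)$, which also tends to $-\infty$. The target for quitting is always $0$. The agent therefore settles on quitting. ∎

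The boundary schedule $w_j=\gamma^j$ is stable and simple to implement:

$$D_t=\sum_{n<t}F_n,\qquad F'_t=\gamma F_t-(1-\gamma)D_t\quad(t<N-1),\qquad F'_{N-1}=-D_{N-1}.$$

It charges the interest at each step and the principal at the end. It keeps the zero discounted total of PBIM, and no schedule with a slower exponential decay is stable.

## 4 Analytical Demonstration

Two practical questions remain. The positive probabilities above might be negligible, and a time limit might remove the problem. We treat each with an explicit bound.

### 4.1 A Long First Episode

Let Assumption 1 hold with one exit, which pays $1$ and leaves a state with $|A|$ actions. Use non-normalized PBIM with $h=1$ and a zero initial table. Let the bonus be nonnegative, with $F_0\ge b$ in every episode, where $0<b\le1$. Suppose $q=1-\varepsilon/|A|>\gamma$, and put

$$\kappa=\frac{\ln q}{\ln\gamma},\qquad \nu=\Big(\frac{qb^\kappa}{2}\Big)^{1/(1-\kappa)}.$$

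**Proposition 1.** *Given a first episode of length $N_1\ge2$, the probability that the exit is ever greedy again is at most $\exp\big(-\nu(b\gamma^{1-N_1}-1)\big)$.*

*Proof.* We use Lundberg's classical argument from ruin theory. Let $W_k=\sum_{j\le k}(X_j-1)$. After $k$ episodes the exit's entry is $-W_k/k$, and the interior entries are nonnegative. While $W_k>0$, the exit is not greedy, so the next episode has $N-1\ge n$ with probability at least $q^n$.

Let $n$ be the least integer with $b\gamma^{-n}\ge1/\nu$. Then $n\ge1$ and $q^n\ge q(\nu b)^\kappa=2\nu$. So $X_{k+1}\ge1/\nu$ with conditional probability at least $2\nu$, and

$$\mathbb E\big[\exp(-\nu X_{k+1})\mid\text{past}\big]\le1-2\nu\big(1-\exp(-1)\big)\le\exp(-\nu).$$

Thus $\exp(-\nu W_k)$, stopped when $W_k\le0$, is a nonnegative supermartingale. It reaches $1$ with probability at most $\exp(-\nu W_1)$. Finally, $W_1\ge b\gamma^{1-N_1}-1$. ∎

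#### 4.1.1 Discussion

The chance of recovery is doubly exponentially small in the time taken to find the goal. Take $\gamma=0.99$, $\varepsilon=0.01$, four actions and $b=0.005$. If the first episode lasts more than 1,000 steps, the chance is below $10^{-3}$. Long first episodes are typical of the hard exploration problems for which IM is intended.

### 4.2 A Time Limit

Consider one state with two actions. *Exit* pays $1$ and terminates, while *wait* pays $0$. Episodes are terminated after at most $L\ge2$ steps, and the debt is collected however they end. The table has no clock. The bonus is $b$ on every step before the last and $0$ on the last. Suppose $q=1-\varepsilon/2>\gamma$.

**Proposition 2.** *With the raw bonus and $0<b<1-\gamma$, the agent almost surely settles on exiting. With either version of PBIM and $b>8\varepsilon^{-3}(\gamma/q)^{L-2}$, it settles on waiting with positive probability.*

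*Proof.* With the raw bonus, $Q(\text{exit})=1$ after its first update. Later targets for waiting are at most $b+\gamma\max(1,Q(\text{wait}))$. Hence $\limsup Q(\text{wait})\le\max(b+\gamma,\,b/(1-\gamma))<1$.

For PBIM, take waiting as the nominal action. The mean episode length is $d=\sum_{t<L}q^t\le2/\varepsilon$. Put $d'=\sum_{t<L-1}q^t=(d-1)/q$. The bonus paid before the last step tends to $\tilde b$, which equals $b$ without normalization and $b/d$ with it. In both cases $\tilde b\ge b\varepsilon/2$.

The limiting debts are $D_t=\tilde b\sum_{n<t}\gamma^{n-t}$ for $t<L$, with $D_L=0$. Put $Z=\sum_{t<L}q^tD_t$. The mean reward for exiting tends to $1-Z/d$. The mean reward for waiting tends to

$$\frac1d\sum_{t<L}q^t(\gamma D_{t+1}-D_t)=\Big(\frac\gamma q-1\Big)\frac Zd,$$

and a fraction $d'/d$ of waits continue the episode. Define

$$\bar Q(\text{exit})=1-\frac Zd,\qquad \bar Q(\text{wait})=\frac{(\gamma/q-1)Z}{d-\gamma d'}.$$

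Using $d-qd'=1$ and $Z\ge\tilde b(q/\gamma)^{L-1}$, we obtain

$$\bar Q(\text{wait})-\bar Q(\text{exit})=\frac{\gamma Z}{q\,d(d-\gamma d')}-1\ge\frac{b\varepsilon^3}{8}\Big(\frac q\gamma\Big)^{L-2}-1>0.$$

So $\bar V=\bar Q(\text{wait})$, and $\bar Q$ solves the averaged Bellman equation. Lemmas 1 and 3 do not use the Markov property, so they apply here. By (W2) and Lemma 3, $Q\to\bar Q$, and Lemma 1 completes the proof. ∎

#### 4.2.1 Discussion

Here every episode ends and all rewards are bounded. Even so, repayment lowers the bonus size needed for failure from at least $1-\gamma$ to a quantity exponentially small in $L$. Putting the clock in the state gives $\rho=0$, so that Theorem 2(a) applies, at the cost of a table $L$ times larger.

## 5 Conclusion

PBIM preserves the return of every completed episode, but a Q-learner need not unlearn its effects. Above the threshold $\rho^{1+p}=\gamma$, repayment can make an otherwise harmless bonus cause permanent avoidance of the goal. Charging interest as it accrues removes this instability and retains the guarantee on returns.

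Our results concern tabular learners with constant $\varepsilon$ and step sizes of order $1/n$, and they leave the boundary case $\rho^{1+p}=\gamma$ open. They do not cover the recurrent PPO agent of [1], which could in principle learn to track its debt. How accurately an agent must track that debt to avoid the trap is a question for future work.

## Appendix: Proofs of the Supporting Lemmas

### A.1 Transfer

The table, the bonus and the nominal action are the same functions of the history for both learners. Let $E_n$ be the event that the nominal and greedy actions agree at every step after the $n$th. Put $K=\max_s|A(s)|/\varepsilon$.

Take a finite history on which these actions agree after step $n$. Its probabilities under the two learners differ only in the first $n$ action choices, so their ratio lies in $[K^{-n},K^n]$. Letting the length of the history grow gives the same bounds for $E_n$ intersected with any cylinder set. The monotone class theorem extends them to all measurable subsets of $E_n$. Since $B=\bigcup_n(B\cap E_n)$, the lemma follows. ∎

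### A.2 Episode Lengths

The argument for (a) is standard for families of matrices whose rows are chosen independently; see [17].

(a) Let $J$ be the all-ones matrix and let $\delta>0$. Apply Brouwer's theorem on the simplex to the normalization of $v\mapsto\max_\pi(P_\pi+\delta J)v$, with the maximum taken coordinatewise. This gives $v>0$ with

$$\max_\pi(P_\pi+\delta J)v=z_\delta v.$$

A single $\pi$ attains the maximum in all rows, so $z_\delta$ is the spectral radius of $P_\pi+\delta J$ for that $\pi$. By continuity, $z_\delta<z$ for small $\delta$. With $v(\bot)=0$, the process $z^{-t}v(s_t)$ is a supermartingale for any nominal actions. Hence $\Pr_k(N_k>n)\le z^n\max v/\min v$.

(b) Every action has probability at least $\varepsilon/|A(s)|$. So each pair is visited in each episode with conditional probability bounded away from zero. By (a), episode lengths have uniformly bounded conditional second moments. The martingale strong law gives both bounds.

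(c) Repeat the construction in (a), using the minimum over the allowed policies. Now $z_\delta\ge z$, by monotonicity of the spectral radius. A subsequential limit as $\delta\to0$ gives a nonzero $v\ge0$ with $P_\pi v\ge zv$ for every allowed $\pi$.

From a state maximizing $v$, the episode therefore survives $n$ more steps with probability at least $z^n$. By exploration, that state is reached with probability bounded away from zero. The same holds for reaching $e$ afterwards, from whichever state is then occupied. Multiplying the three bounds proves the claim. ∎

### A.3 Comparison

For $p=0$, the first two claims follow from $U_n\to\infty$. For $p>0$, let $d_x=\lim n_k(x)/k$. The $i$th update of $x$ occurs in episode $(1+o(1))i/d_x$, and

$$\frac1{U_n}\sum_{i\le n}u_ii^{-p}\sim\Lambda n^{-p}.$$

Thus $\langle\sigma\rangle_x/\sigma\to\Lambda$. A finite set of updates contributes $O(k^{-h})=o(\sigma)$.

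Let $\Delta_\tau=\max_{x\in\mathcal X}|Q(x)/\sigma-\bar Q(x)|$ at training step $\tau$. Let $\delta$ be the limit superior on the right side of the lemma, which we may assume finite. We have

$$Q(x)=\langle r+\gamma\sigma\bar V(s')\rangle_x+\gamma\langle V(s')-\sigma\bar V(s')\rangle_x,$$

and $|V(s')-\sigma\bar V(s')|\le\sigma\Delta_\tau$ at all late steps $\tau$.

The condition on $p$ gives $\gamma\Lambda<1$. Fix $\delta'>\delta$, $\gamma'\in(\gamma\Lambda,1)$ and a late step $\tau_0$. For all large $\tau$,

$$\Delta_\tau\le\delta'+\gamma'\sup_{\tau_0\le\tau'<\tau}\Delta_{\tau'}.$$

By induction, $\Delta_\tau$ is bounded. Letting first $\tau$ and then $\tau_0$ tend to infinity gives $\limsup\Delta_\tau\le\delta'/(1-\gamma')$. Finally, let $\delta'\downarrow\delta$ and $\gamma'\downarrow\gamma\Lambda$. ∎
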